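\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Posterior Contraction for the Robust DAG-Cholesky Horseshoe
in the Proportional Regime: A Counterexample and a Short Proof of a
Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nazari, Arashi and Sadeghkhani (2026) state that their robust DAG-Cholesky
horseshoe (R-DACH) posterior contracts at the rate $\sqrt{s\log p/n}$ when
$p/n\to c\in(0,\infty)$, where $s$ is the number of edges. We show that this
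theorem is false, so it has no proof at full strength. For Student-$t$ data
the posterior of the precision matrix can be inconsistent, even if the
ordering of the variables is known. We then prove the claimed rate, in the
same norms and with no further assumption on the data, after two changes to
the prior: the inverse-gamma hyperparameters are set to $1/p$, and the global
scale is truncated. The ordering may be unknown, provided Cholesky factors
are compared in a common ordering. The proof removes all $p$ variance
parameters by one change of variables. Its only external inputs are the
Vapnik--Chervonenkis inequality and Warren's bound on sign patterns.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse directed acyclic graph (DAG) describes a precision matrix
$\Omega=L^\top D^{-1}L$ through a few edge weights, stored in $L$, and $p$
conditional variances, stored in $D$. Gene-expression studies call for such
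models with heavy-tailed observations and with $p$ of the same order as the
sample size $n$. For this setting \citet{nas}, abbreviated NAS below, combine
a horseshoe prior on $L$, inverse-gamma priors on $D$ and a normal scale
mixture for the data. Their main result, Theorem~3.4, asserts that for a
large constant $M$,
\begin{equation}\label{eq:claim}
\Pi\Big(\|L-L_0\|_F+\|\Omega-\Omega_0\|_{\op}>M\sqrt{s\log p/n}\ \Big|\ Y\Big)
\longrightarrow0\quad\text{in probability}.
\end{equation}
This rate pays for the $s$ edges and not for the $p$ variances. The variances
are the reason that \eqref{eq:claim} fails, and they are the main obstacle to
proving a corrected version.

\subsection{Related studies}

For Gaussian DAGs with a known ordering, operator-norm rates are due to
\citet{cao} and, for a fractional posterior, to \citet{lee}. Both use priors
with exact zeros. For the graphical horseshoe, \citet{sagar} obtain the
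Frobenius rate $\sqrt{(p+s)\log p/n}$, and \citet{na} state the same rate in
operator norm for a nonparanormal DAG horseshoe. That rate does not vanish
when $p\asymp n$. Inconsistent posteriors for variance parameters occur in
other growing models \citep{finocchio,sarkar}. We know of no earlier
correction of \eqref{eq:claim}, and of no argument for it besides that of NAS.

Several ideas below are borrowed. Identity \eqref{eq:haar} is an instance of
the classical exactness of right Haar priors \citep{berger,severini}.
Comparing laws on the sets where one density exceeds another goes back to
\citet{yatracos}, and comparing scatter matrices on slabs underlies the
matrix depth of \citet{chen}. The Gaussian counterpart of our total variation
bound is in \citet{dmr}. Making the global scale polynomially small, so that
a shrinkage prior imitates a spike-and-slab prior, follows \citet{song}.
Discarding extreme parameters by Fubini's theorem is standard \citep{ghosal}.

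\subsection{The gap and our contributions}

The argument given for \eqref{eq:claim} has three gaps that concern us.
\begin{itemize}
\item[(G1)] Its step (i) confines $D$ to a Frobenius ball of radius
$\epsilon\to0$, but counts only the prior mass of $L$. That ball has mass at
most $(C\epsilon/\sqrt p)^p$, far below the required $p^{-Cs}$.
\item[(G2)] Its sieve consists of exactly sparse matrices, which have
horseshoe probability zero.
\item[(G3)] The target $L_0$ depends on an ordering that the data do not
determine.
\end{itemize}
This note makes two contributions.
\begin{enumerate}
\item Theorem~\ref{thm:false} disproves \eqref{eq:claim} in two independent
ways, corresponding to (G1) and (G3).
\item Theorem~\ref{thm:main} proves the claimed rate for an adjusted prior,
with known or unknown ordering. With known ordering its conclusion is exactly
\eqref{eq:claim}.
\end{enumerate}

\subsection{Organization}

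Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} proves
four lemmas and then the two theorems. Section~\ref{sec:disc} records what
remains open.

\section{The R-DACH Model}\label{sec:model}

The rows $y_1,\dots,y_n$ of $Y\in\mathbb R^{n\times p}$ are independent, with
\[
y_i\mid\omega_i\sim\mathcal N_p(0,\Sigma/\omega_i),\qquad
\omega_i\sim\pi_\omega,\qquad \Sigma=\Omega^{-1}.
\]
The mixing law $\pi_\omega$ is fixed, as in equation (7) and Lemma~3.3 of NAS.
Write $P_\Omega$ and $f_\Omega$ for the law and density of $Y$. Comparing
normal densities for fixed $\omega_1,\dots,\omega_n$ and integrating gives
the pointwise bound
\begin{equation}\label{eq:mono}
\Omega'\preceq\Omega\quad\Longrightarrow\quad
f_\Omega\le(\det\Omega/\det\Omega')^{n/2}f_{\Omega'}.
\end{equation}

The variables keep their labels throughout. A matrix $L$ is \emph{compatible}
with an ordering $\sigma$ if it has unit diagonal and $L_{jl}=0$ whenever $l$
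comes after $j$. Its \emph{edges} are its nonzero off-diagonal entries. For
each $\sigma$ there is a unique factorization $\Omega=L^\top D^{-1}L$ with $L$
compatible and $D=\diag(d_1,\dots,d_p)$ positive. Since $d_j$ is a conditional
variance under $\mathcal N_p(0,\Sigma)$ and $\Omega_{jj}=\sum_lL_{lj}^2/d_l$,
\begin{equation}\label{eq:d}
\lambda_{\min}(\Omega)\le1/\Sigma_{jj}\le1/d_j\le\Omega_{jj}
\le\lambda_{\max}(\Omega).
\end{equation}

\subsection{Prior}

Under the prior $\Pi$, the ordering $\sigma$, the global scale $\tau$ and the
$d_j$ are independent. The ordering is uniform, and $1/d_j$ is gamma with
shape $\alpha/2$ and rate $\beta/2$. The default in NAS is
$\alpha=\beta=10^{-3}$. Given these parameters, the free entries of $L$ are
independent copies of $\tau\lambda Z$, where $\lambda$ is standard half-Cauchy
and $Z$ is an independent standard normal. Such an entry is Cauchy with random
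scale $\tau|Z|$, so its density $h_\tau$ satisfies
\begin{equation}\label{eq:hs}
\frac{\tau}{C(\tau^2+x^2)}\le
h_\tau(x)=\E\,\frac{\tau|Z|}{\pi(\tau^2Z^2+x^2)}\le\frac{\tau}{x^2}.
\end{equation}
The lower bound uses $\tau^2Z^2+x^2\le(1+Z^2)(\tau^2+x^2)$; compare
\citet{carvalho}.

\subsection{Joint posterior}

Put $R=\diag(r_1,\dots,r_p)=D^{-1/2}$ and $B=RLR^{-1}$. Then $B$ has the same
edges as $L$, and $\Omega=RB^\top BR$. Writing $f_{B,R}$ for $f_\Omega$, we have
\begin{equation}\label{eq:scale}
f_{B,R}(Y)=(\det R)^nf_{B,I}(YR).
\end{equation}
The measure $\mu(dR)=\prod_jdr_j/r_j$ is invariant under multiplication and
inversion. The prior of $R$ is $Ng(R)\,\mu(dR)$, where
\[
g(R)=\prod_{j=1}^pr_j^{\alpha}e^{-\beta r_j^2/2},\qquad
N=\Big(\frac{2(\beta/2)^{\alpha/2}}{\Gamma(\alpha/2)}\Big)^p.
\]
Given $(\sigma,\tau,R)$, the free entries $B_{jl}$ are independent with
densities $h_{\tau r_j/r_l}$. The posterior is $f_{B,R}(Y)\,d\Pi/m(Y)$, where
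$m=\int f_{B,R}\,d\Pi$.

\section{Asymptotic Results}\label{sec:theory}

\subsection{Assumptions and notation}

A subscript $0$ marks true values. The factor $L_0$ is compatible with
$\sigma_0$ and has $s\ge1$ edges. NAS assert \eqref{eq:claim} under the
following assumptions, whose labels we keep.
\begin{itemize}
\item[(A1)] $p/n\to c\in(0,\infty)$.
\item[(A2)] The spectrum of $\Omega_0$ lies in a fixed interval
$[\underline\kappa,\overline\kappa]\subset(0,\infty)$.
\item[(A3)] $s\log p=o(n)$.
\item[(A4)] The edges of $L_0$ have moduli in a fixed compact subset of
$(0,\infty)$.
\item[(A5)] $\omega>0$, $\E\,\omega=1$ and $\E\,\omega^{-1}<\infty$.
\item[(A7)] $\tau$ is half-Cauchy with scale $\tau_0=1/(p\sqrt{n\log p})$.
\end{itemize}
The corrected theorem drops (A4) and replaces (A7) by
\begin{itemize}
\item[(A7$'$)] $\alpha=\beta=1/p$, and $\tau$ has the law in (A7) conditioned
on $\tau\le n^{-a}$, for a constant $a\ge20c+21$.
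\end{itemize}
This prior involves no unknown quantity. Let $L_0^\sigma$ be the Cholesky
factor of $\Omega_0$ in the ordering $\sigma$, so that $L_0^{\sigma_0}=L_0$,
and define the loss
\[
\ell(\sigma,B,R)=\|L-L_0^\sigma\|_F+\|\Omega-\Omega_0\|_{\op}.
\]
We also set
\[
\delta_k=\sqrt{k\log p/n},\qquad b=10c+6,\qquad \eta=n^{-b-5},\qquad t=1-n^{-2}.
\]
The letter $C$ denotes constants depending only on
$c,a,\underline\kappa,\overline\kappa,\pi_\omega$, and $n$ is always large.
By (A2) and \eqref{eq:d}, the matrices $R_0$, $B_0$ and their inverses have
operator norm at most $C$.

We use two published results.
\begin{itemize}
\item[(VC)] If a class of sets cuts at most $S$ subsets out of any $n$ points,
then the empirical measure of $n$ i.i.d.\ observations deviates from their law
by more than $u$ on some set of the class with probability at most
$8Se^{-nu^2/32}$ \citep[Theorem~12.5]{dgl}.
\item[(W)] Any $n$ real polynomials of degree at most $d$ in $v\le n$
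variables realize at most $(8edn/v)^v$ sign vectors in $\{-1,0,1\}^n$
(\citealp{warren}, in the form given by \citealp{goldberg}).
\end{itemize}

Let $\mathcal C_k$ be the class of sets
$\{y\in\mathbb R^p:\|A_1y\|^2-\|A_2y\|^2\le\xi\}$, where $\xi\in\mathbb R$ and
$A_1,A_2$ are $p\times p$ matrices with at most $5k$ nonzero entries each.
The four lemmas assume (A1)--(A3) and (A5). The first says that $\mathcal C_k$
separates sparse models.

\begin{lemma}\label{lem:sep}
Let $k\ge s$, and let $B$ be compatible with $\sigma$ and have at most $k$
edges. If
$\delta=\sup_{H\in\mathcal C_k}|P_\Omega(y_1\in H)-P_0(y_1\in H)|$
is below a sufficiently small constant, then $\ell(\sigma,B,R)\le C\delta$.
\end{lemma}

\begin{proof}
Let $V$ be the set of endpoints of the edges of $L$ and $L_0$, so that
$2\le|V|\le4k$. The matrices $\Sigma$, $\Sigma_0$, $L$ and $L_0^\sigma$ are
block diagonal, with one block $V$ and all other blocks singletons.

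\emph{(i) Operator norm.} Let $v$ be supported on one block, with
$v^\top\Sigma_0v=1$. The slab $\{|v^\top y|\le1\}$ belongs to $\mathcal C_k$.
Hence
\[
\big|F\big((v^\top\Sigma v)^{-1/2}\big)-F(1)\big|\le\delta,\qquad
F(x)=\Pr(|Z|\le x\sqrt\omega).
\]
The function $F$ is increasing and
$F'(1)=\E[\sqrt{2\omega/\pi}\,e^{-\omega/2}]>0$, so
$|v^\top\Sigma v-1|\le C\delta$. This holds on every block, which gives
\begin{equation}\label{eq:loewner}
(1-C\delta)\Sigma_0\preceq\Sigma\preceq(1+C\delta)\Sigma_0.
\end{equation}
By (A2), $\|\Omega-\Omega_0\|_{\op}\le C\delta$.

\emph{(ii) Singular values.} From now on restrict all vectors and matrices to
$V$. In polar coordinates, the direction $u=y_1/\|y_1\|$ has density
$(\det\Omega)^{1/2}(u^\top\Omega u)^{-|V|/2}$ with respect to the uniform law,
whatever $\pi_\omega$ is. This density is at least the true one exactly on a
cone
\[
\{y:\|D^{-1/2}Ly\|^2\le\theta\,\|D_0^{-1/2}L_0y\|^2\},\qquad\theta>0,
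\]
which belongs to $\mathcal C_k$. So the two laws of $u$ are within $\delta$ in
total variation.

Write $\Omega_0=T^\top T$, where $T$ is a positive diagonal matrix times
$L_0^\sigma$. The matrix $K=D^{-1/2}LT^{-1}$ is triangular in the ordering
$\sigma$. Take a singular value decomposition $K=O_1\diag(e^{\gamma_j})O_2$
and put $x=O_2Ty_1$. With independent standard normals $Z_j$, the vector $x$
is distributed as $(\omega^{-1/2}Z_j)_j$ under $P_0$ and as
$(\omega^{-1/2}e^{-\gamma_j}Z_j)_j$ under $P_\Omega$.

Let $\|w\|\le1$ and $\sum_jw_j=0$. Then $W=\sum_jw_j\log|x_j|$ is a function
of $u$. Under $P_0$ it has mean zero and variance at most
$\operatorname{Var}\log|Z|=\pi^2/8$, so
$|\E_0e^{\mathrm iW}|\ge\E_0\cos W\ge1-\pi^2/16>1/3$. Under $P_\Omega$ its law
is shifted by $-w^\top\gamma$. Therefore
\[
\tfrac13\big|e^{-\mathrm iw^\top\gamma}-1\big|
\le\big|\E_\Omega e^{\mathrm iW}-\E_0e^{\mathrm iW}\big|\le2\delta.
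\]
Let $\bar\gamma$ be the mean of the $\gamma_j$, and let
$\zeta=(\sum_j(\gamma_j-\bar\gamma)^2)^{1/2}$. As $w$ varies, $w^\top\gamma$
takes every value in $[0,\zeta]$. For $\delta<1/3$ this forces $\zeta<\pi$.
Then $|e^{-\mathrm i\zeta}-1|\ge2\zeta/\pi$ gives $\zeta\le3\pi\delta$.

\emph{(iii) Cholesky factor.} Let $K^\circ$ be the off-diagonal part of $K$.
Since $\prod_jK_{jj}=\prod_je^{\gamma_j}$, the arithmetic--geometric mean
inequality gives
\[
\|K^\circ\|_F^2=\sum_je^{2\gamma_j}-\sum_jK_{jj}^2
\le\sum_j\big(e^{2\gamma_j}-e^{2\bar\gamma}\big)\le C\zeta^2.
\]
The last step is Taylor's formula at $\bar\gamma$; the $\gamma_j$ are bounded
by \eqref{eq:loewner}. Finally $L-L_0^\sigma=D^{1/2}K^\circ T$, and $D$ and
$T$ are bounded in operator norm by \eqref{eq:d}, \eqref{eq:loewner} and (A2).
\end{proof}

The next lemma removes the variances. It compares likelihoods with
\[
q(Y)=\int f_{B_0,R}(Y)\,\mu(dR)
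\]
in place of the true density $f_0$, so that the cost of estimating $R$ cancels.

\begin{lemma}\label{lem:haar}
There is a constant $C_0$ with the following property. If $k\ge s$ and
$k\log p=o(n)$, there is an event $G_k$ with $P_0(G_k)\ge1-p^{-k}$ such that,
for every $\sigma$ and every compatible $B$,
\[
\E_0\Big[\frac{\one_{G_k}}{q(Y)}\int\one\{\ell(\sigma,B,R)>C_0\delta_k\}\,
f_{B,R}(Y)\,\mu(dR)\Big]\le
\begin{cases}p^{-k}&\text{if $B$ has at most $k$ edges},\\
1&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{(i) Invariance.} By \eqref{eq:scale} and the invariance of $\mu$,
\[
f_0(XR^{-1})=(\det R)^nf_{B_0,R_0R^{-1}}(X),\qquad
q(XR^{-1})=(\det R)^nq(X).
\]
The function $q$ is positive. By Fubini's theorem it integrates to $1$ over
$\{Y:1\le|y_{1j}|\le e\text{ for all }j\}$, so by rescaling it is finite
almost everywhere. For a Borel set $A$, the substitution $X=YR$ now gives
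\begin{align}
\E_0\Big[\frac1{q(Y)}\int\one_A(YR)f_{B,R}(Y)\,\mu(dR)\Big]
&=\int_Af_{B,I}(X)\int\frac{f_{B_0,R_0R^{-1}}(X)}{q(X)}\,\mu(dR)\,dX\notag\\
&=P_{B^\top B}(A).\label{eq:haar}
\end{align}
Taking $A=\mathbb R^{n\times p}$ proves the bound $1$.

\emph{(ii) Uniform deviations.} Put
\[
\Delta(Y,\Omega)=\sup_{H\in\mathcal C_k}
\Big|\frac1n\sum_{i=1}^n\one_H(y_i)-P_\Omega(y_1\in H)\Big|.
\]
Rational parameters suffice in the supremum, so it is measurable. There are at
most $p^{20k}$ choices of $5k$ positions in each of $A_1$ and $A_2$. For each
choice, membership of a given point is decided by a quadratic polynomial in
$10k+1$ parameters. By (W), $\mathcal C_k$ cuts at most
$p^{20k}(16en)^{10k+1}\le p^{40k}$ subsets out of $n$ points. By (VC), for
every $\Omega$,
\[
P_\Omega\big(\Delta(Y,\Omega)>40\delta_k\big)\le8p^{40k-50k}\le p^{-k}.
\]

Take $G_k=\{\Delta(Y,\Omega_0)\le40\delta_k\}$ and
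$A=\{X:\Delta(X,B^\top B)>40\delta_k\}$. The class $\mathcal C_k$ is stable
under rescaling of coordinates, so $\Delta(YR,B^\top B)=\Delta(Y,RB^\top BR)$.
Suppose that $B$ has at most $k$ edges, $Y\in G_k$ and $YR\notin A$. Then
Lemma~\ref{lem:sep} applies with $\delta\le80\delta_k$ and gives
$\ell(\sigma,B,R)\le C_0\delta_k$. The bound $p^{-k}$ follows from
\eqref{eq:haar}.
\end{proof}

Small changes in $B$ can be absorbed into $R$.

\begin{lemma}\label{lem:round}
Let $B,B'$ be compatible with $\sigma$, with $\|B^{-1}\|_{\op}\le n^{b+1}$ and
$\max_{j,l}|B'_{jl}-B_{jl}|\le\eta$. The precision matrices $\Omega$ of
$(B,R)$ and $\Omega'$ of $(B',tR)$ satisfy
$t^4\Omega\preceq\Omega'\preceq\Omega$, and $f_{B,R}\le Cf_{B',tR}$.
\end{lemma}

\begin{proof}
We have $\|B'B^{-1}-I\|_{\op}\le p\eta n^{b+1}\le n^{-2}$. Hence
$t\|Bx\|\le\|B'x\|\le t^{-1}\|Bx\|$ for all $x$, which is the first claim. The
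second follows from \eqref{eq:mono}, because $\det B=\det B'=1$ and
$t^{-np}\to e^c$.
\end{proof}

\begin{lemma}\label{lem:evidence}
Under (A7$'$) there is an integer constant $C_1\ge1$ such that, with
$P_0$-probability tending to one,
\begin{equation}\label{eq:evidence}
m(Y)\ge Np^{-C_1s}q(Y)\ge n^{-5p}f_0(Y).
\end{equation}
The same holds if the prior fixes $\sigma=\sigma_0$.
\end{lemma}

\begin{proof}
Let $\mathcal R=\{R:\underline\kappa/2\le r_j^2\le2\overline\kappa
\text{ for all }j\}$. By \eqref{eq:d},
$\ell(\sigma_0,B_0,R)\ge\underline\kappa/2$ outside $\mathcal R$.
Lemma~\ref{lem:haar} with $k=s$ and Markov's inequality show that
$\int_{\mathcal R}f_{B_0,R}\,d\mu\ge q/2$ with probability tending to one.

Fix $R\in\mathcal R$. The non-isolated vertices of the true graph appear in
their true order with prior probability at least $1/(2s)!\ge p^{-2s}$. Since
$n^{-a}\le\tau_0$, the event $\tau\ge n^{-a}/2$ has probability at least
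$1/4$. Condition on both events and use \eqref{eq:hs}. An entry of $B$ at a
true edge falls within $\eta$ of its true value with probability at least
$\eta n^{-a}/C$. Any other free entry exceeds $\eta$ in modulus with
probability at most $Cn^{-a}/\eta\le p^{-3}$. Thus
\[
\Pi\big(\max_{j,l}|B_{jl}-B_{0,jl}|\le\eta\ \big|\ R\big)\ge p^{-Cs}.
\]
The conditional law of $B$ is the same at $tR$ as at $R$. Also $g(tR)\ge1/C$,
because $g$ is the geometric mean of the numbers $r_je^{-r_j^2/2}$. Substitute
$tR$ for $R$ in the integral defining $m$, and apply Lemma~\ref{lem:round} at
$B_0$. This gives $m\ge Np^{-Cs}\int_{\mathcal R}f_{B_0,R}\,d\mu$, and hence
the first inequality.

For the second, let $R=tR_0e^U$, with $U$ diagonal and
$0\le U_{jj}\le n^{-3}$. These $R$ form a set of $\mu$-measure $n^{-3p}$. As
$\|B_0e^UB_0^{-1}\|_{\op}\le1+Cn^{-3}\le1/t$, we have
$RB_0^\top B_0R\preceq\Omega_0$. So $f_{B_0,R}\ge t^{np}f_0$ by
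\eqref{eq:mono}, and $q\ge n^{-3p}f_0/C$. With $x=1/(2p)$ we have
$N^{1/p}=2x^{1+x}/\Gamma(1+x)\ge x$. Since $p^{C_1s}=e^{o(n)}$ by (A3), the
second inequality follows.
\end{proof}

We turn to the theorems. The first uses none of the lemmas.

\begin{theorem}\label{thm:false}
Assumptions (A1)--(A5) and (A7) do not imply \eqref{eq:claim}.
\begin{itemize}
\item[(a)] Assume (A1) and (A2). Let $\pi_\omega$ be
$\mathrm{Gamma}(\nu/2,\nu/2)$ with $\nu>2$, let $\alpha,\beta>0$ be fixed, and
suppose $\underline\kappa>\alpha/\beta$. Give $(\sigma,L)$ any prior
independent of $D$. Then there is a constant $\epsilon>0$ such that, with
$P_0$-probability tending to one,
\[
\Pi\big(\|\Omega-\Omega_0\|_{\op}\le\epsilon\mid Y\big)\le e^{-\epsilon n}.
\]
\item[(b)] There are two sequences of truths satisfying (A1)--(A5) such that
no prior yields \eqref{eq:claim} for both.
\end{itemize}
\end{theorem}

\begin{proof}
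(a) Put $Q_i=y_i^\top\Omega y_i$. With respect to $\Pi(d\sigma,dL)\,\mu(dR)$,
the posterior has density proportional to
\[
\psi(L,R)=\prod_{j=1}^pr_j^{n+\alpha}e^{-\beta r_j^2/2}
\prod_{i=1}^n(\nu+Q_i)^{-(\nu+p)/2}.
\]
For $\rho\in(0,1)$, the map $R\mapsto\sqrt\rho\,R$ preserves the reference
measure, and
\[
2\log\frac{\psi(L,\sqrt\rho R)}{\psi(L,R)}
=(p\alpha-n\nu)\log\rho+\beta(1-\rho)\sum_jr_j^2
-(\nu+p)\sum_i\log\Big(1+\frac{\nu(1-\rho)}{\rho(\nu+Q_i)}\Big).
\]
On $\mathcal E=\{\Omega\succeq\rho\,\Omega_0\}$ we have
$r_j^2\ge\rho\underline\kappa$ by \eqref{eq:d}, and
$\nu+Q_i\ge\rho(\nu+y_i^\top\Omega_0y_i)$. Since $\log(1+x)\le x$, the right
side is then at least
\[
(p\alpha-n\nu)\log\rho+p\beta\underline\kappa\rho(1-\rho)
-\frac{\nu(1-\rho)}{\rho^2}\sum_i\hat\omega_i,\qquad
\hat\omega_i=\frac{\nu+p}{\nu+y_i^\top\Omega_0y_i}.
\]
The variables $\hat\omega_i=\E_0[\omega_i\mid y_i]$ are independent, with mean
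$1$ and variance at most $2/\nu$. So this lower bound, divided by $n$,
converges in probability to
\[
\phi(\rho)=(c\alpha-\nu)\log\rho+c\beta\underline\kappa\rho(1-\rho)
-\nu(1-\rho)/\rho^2.
\]
Now $\phi(1)=0$ and $\phi'(1)=c(\alpha-\beta\underline\kappa)<0$. Fix $\rho<1$
with $\phi(\rho)>0$. With probability tending to one, the map multiplies
$\psi$ by at least $e^{n\phi(\rho)/4}$ throughout $\mathcal E$. The image of
$\mathcal E$ has posterior mass at most $1$, so
$\Pi(\mathcal E\mid Y)\le e^{-n\phi(\rho)/4}$. Finally, $\mathcal E$ contains
the ball $\|\Omega-\Omega_0\|_{\op}\le(1-\rho)\underline\kappa$.

(b) Take any $s$ allowed by (A3). Let $\Omega_0$ be the direct sum of
$4I_{p-2s}$ and $s$ copies of the matrix of the quadratic form
\[
4x_1^2+4(x_2-x_1)^2=2x_2^2+8(x_1-x_2/2)^2.
\]
The two sides give factorizations in two orderings. Each has $s$ edges, of
weight $-1$ in the first case and $-1/2$ in the second, and each satisfies
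(A2)--(A4). The two factors are at Frobenius distance at least $1/2$, whether
or not the variables are relabelled by their ordering. The law of $Y$ is the
same for both. If \eqref{eq:claim} held for both, two disjoint balls would
each have posterior mass tending to one.
\end{proof}

\begin{remark}
The matrix in (b) has smallest eigenvalue $6-2\sqrt5>1$. With $t_4$ data and
the default $\alpha=\beta=10^{-3}$, it meets every assumption of NAS and also
those of (a). Part (a) concerns $\Omega$ alone, so it holds with known
ordering and under any reading of $L_0$. It also refutes Corollary~3.8 of NAS.
\end{remark}

The second theorem recovers the rate.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), (A5) and (A7$'$). Let the prior on $\sigma$ be uniform or
the point mass at $\sigma_0$. There is a constant $M$ such that, in
$P_0$-probability,
\[
\Pi\Big(\|L-L_0^\sigma\|_F+\|\Omega-\Omega_0\|_{\op}>M\sqrt{s\log p/n}
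\ \Big|\ Y\Big)\longrightarrow0.
\]
\end{theorem}

\begin{proof}
Put $k=(C_1+1)s$. Let $G$ be the event that $G_k$ and \eqref{eq:evidence} hold
and $\max_{i,j}|y_{ij}|\le n^2$. Since $\E_0y_{ij}^2\le C$ by (A2) and (A5),
we have $P_0(G)\to1$.

\emph{(i) Extreme parameters.} Let
$\mathcal F=\{d_j\ge n^{-b}\text{ and }\Sigma_{jj}\le n^b\text{ for all }j\}$.
Under the prior, $\E\exp\{1/(4pd_j)\}=2^{1/(2p)}\le2$, so
$\Pi(\min_jd_j<n^{-b})\le2pe^{-n^b/(4p)}$. If $\Sigma_{jj}>n^b$ for some $j$,
then
\[
P_\Omega(G)\le\Pr\big(|Z|\le n^{2-b/2}\sqrt\omega\big)^n\le n^{(2-b/2)n},
\]
because $\E\sqrt\omega\le1$. By \eqref{eq:evidence} and Fubini's theorem,
\[
\E_0\big[\one_G\,\Pi(\mathcal F^c\mid Y)\big]
\le n^{5p}\int_{\mathcal F^c}P_\Omega(G)\,d\Pi
\le n^{5p}\big(2pe^{-n^b/(4p)}+n^{-(5c+1)n}\big)\longrightarrow0.
\]

\emph{(ii) Thresholding.} On $\mathcal F$ we have $r_j/r_l\le n^b$ and
$\|B^{-1}\|_F^2=\sum_j\Sigma_{jj}/d_j\le pn^{2b}$. Obtain $B'$ from $B$ by
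setting all entries of modulus at most $\eta$ to zero. Lemma~\ref{lem:round}
gives $f_{B,R}\le Cf_{B',tR}$. Passing from $(B,R)$ to $(B',tR)$ moves $L$ by
at most $p\eta n^b$ in Frobenius norm, and $\Omega$ by at most
$Cn^{-2}\|\Omega'\|_{\op}$ in operator norm. Hence
$\ell(\sigma,B,R)\le2\ell(\sigma,B',tR)+Cn^{-2}$. Writing
$\mathcal B=\mathcal F\cap\{\ell>3C_0\delta_k\}$, we obtain
\begin{equation}\label{eq:point}
\one_{\mathcal B}\,f_{B,R}\le C\,\one\{\max_{j,l}r_j/r_l\le n^b\}\,
\one\{\ell(\sigma,B',tR)>C_0\delta_k\}\,f_{B',tR}.
\end{equation}

Condition on $(\sigma,\tau,R)$ with $\max_{j,l}r_j/r_l\le n^b$. The free
entries of $B'$ are independent. By \eqref{eq:hs}, the law of each is bounded
above by the sum of a unit mass at zero and the measure
$n^{b-a}x^{-2}\one\{|x|>\eta\}\,dx$. Let $\Lambda_\sigma$ be the product of
these sums over the free entries. It depends on neither $\tau$ nor $R$. As
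$a\ge2b+9$, each factor has mass $2n^{2b+5-a}\le p^{-3}$ away from zero.
Therefore
\begin{equation}\label{eq:count}
\Lambda_\sigma(B'\text{ has exactly }l\text{ edges})
\le(p^2\cdot p^{-3})^l=p^{-l}.
\end{equation}

\emph{(iii) Integration.} Integrate \eqref{eq:point} against the prior. Bound
the conditional law of $B'$ by $\Lambda_\sigma$, use $g\le1$, and rename $tR$
as $R$. The result is
\[
\int_{\mathcal B}f_{B,R}\,d\Pi\le CN\iiint
\one\{\ell(\sigma,B',R)>C_0\delta_k\}\,f_{B',R}\;
\mu(dR)\,\Lambda_\sigma(dB')\,\Pi(d\sigma).
\]
On $G$ we divide by $m\ge Np^{-C_1s}q$, and $N$ cancels.
Lemma~\ref{lem:haar} and \eqref{eq:count} give
\[
\E_0\big[\one_G\,\Pi(\mathcal B\mid Y)\big]
\le Cp^{C_1s}\Big(p^{-k}\sum_{l\le k}p^{-l}+\sum_{l>k}p^{-l}\Big)
\le Cp^{-s}\longrightarrow0.
\]
Together with (i), this proves the theorem with $M=3C_0\sqrt{C_1+1}$.
\end{proof}

\begin{corollary}
Under (A1)--(A3), (A5) and (A7$'$), statement \eqref{eq:claim} holds as
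written when the ordering is known.
\end{corollary}

\begin{proof}
If $\sigma=\sigma_0$, then $L_0^\sigma=L_0$.
\end{proof}

\section{Discussion}\label{sec:disc}

For Student-$t$ data, the information about the overall scale of $\Omega$ is
only of order $n$, because each observation has its own latent scale. The $p$
inverse-gamma priors act on that same scale with total weight of order $p$.
When $p\asymp n$ their effect persists, as Theorem~\ref{thm:false}(a) shows.
The bias may be numerically small for $\alpha=\beta=10^{-3}$, but it does not
tend to zero. Taking $\alpha=\beta=1/p$ makes the total weight bounded.

\subsection{Methodological contributions}

Two observations keep the proof of Theorem~\ref{thm:main} short. Identity
\eqref{eq:haar} cancels the cost of the $p$ variances exactly. A single class
of quadrics, stable under rescaling, then controls both norms for all
orderings and mixing laws. No general contraction theorem is invoked, and
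there is no need for Kullback--Leibler expansions, matrix concentration or an
analysis of the posterior of the $\omega_i$.

\subsection{Limitations}

Theorem~\ref{thm:main} concerns a modified prior. Theorem~\ref{thm:false}
shows that fixed values of $\alpha$ and $\beta$ cannot be kept, and that the
target $L_0$ cannot be kept when the ordering is unknown. We have not shown
that the truncation of $\tau$ is necessary. The exponent $a$ was chosen for
convenience and is not a practical recommendation. A hyperprior on $\nu$ and
skeleton selection are not treated.

\subsection{Future directions}

It remains to determine the rate under the untruncated prior (A7) with
$\alpha=\beta=1/p$. It would also be useful to know whether the original prior
recovers $\Omega_0$ up to a scalar multiple.

\end{document}
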